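# Uncorrected Multi-Step Returns Stabilize Linear $Q$-Learning: Exact Exploration Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step returns are widely believed to protect $Q$-learning with function approximation from divergence, and practitioners often use them without off-policy correction. We determine how much protection they give. For every weighted average of uncorrected $n$-step returns, we compute a threshold $p_*$ on the probability $p$ of the greedy action. If $p>p_*$, linear $Q$-learning with $\epsilon$-greedy behavior is bounded in $L^2$ in every finite communicating MDP. If $p<p_*$, it diverges almost surely in some such MDP. The threshold is given by a Szegő-type integral. It equals $\gamma^{2n}$ for $n$-step returns and $\big(\gamma(1-\lambda)/(1-\gamma^2\lambda)\big)^2$ for Peng's $Q(\lambda)$. In contrast, every corrected trace with bounded nonnegative coefficients, including Watkins's $Q(\lambda)$, Tree Backup, and Retrace, can diverge whenever $p<\gamma^2$. The same threshold $p_*$ yields convergence under a fixed behavior policy and bounded mean square values with learned features.

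## 1 Introduction

$Q$-learning (Watkins, 1989) combines bootstrapping with off-policy updates. With linear function approximation, this combination can make the weights diverge (Baird, 1995). A common remedy is to bootstrap later. Rainbow uses $n$-step returns (Hessel et al., 2018), and PQN (Gallici et al., 2025) uses the $Q(\lambda)$ return of Peng and Williams (1996). Both returns are *uncorrected*: they ignore the exploratory actions taken before the bootstrap. *Corrected* methods, such as Watkins's $Q(\lambda)$ and Retrace (Munos et al., 2016), account for those actions.

Van Hasselt et al. (2018) hypothesized that longer returns diverge less easily and supported this with experiments. However, the stability theory for behavior policies that follow the current weights covers one-step targets only (Meyn, 2024; Liu et al., 2025). To our knowledge, it is open which multi-step targets prevent divergence, and how much exploration they tolerate.

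We answer this question by **computing the stability threshold of every average of uncorrected returns**. The algorithms use exact $\epsilon$-greedy behavior and need no projection or regularization. We then show that **bounded corrected traces never improve on the one-step threshold**, however long they are. Table 1 lists the main cases.

| Target | Stable in every MDP if | Tolerated $1-p$ at $\gamma=0.99$ | Sharp | Result |
|---|---|---|---|---|
| One-step, smoothed behavior | $\epsilon<\frac{(1-\gamma)^2}{(1-\gamma)^2+\gamma^2}$ | about $10^{-4}$ | | Meyn (2024); Liu et al. (2025) |
| Watkins, Tree Backup, Retrace | $p>\gamma^2$ | $0.020$ for every $\lambda$ | ✓ | Theorem 2 |
| Uncorrected $n$-step | $p>\gamma^{2n}$ | $0.059$ for $n=3$ | ✓ | Corollary 1 |
| Peng's $Q(\lambda)$ | $\sqrt p>\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}$ | $0.295$ for $\lambda=0.9$ | ✓ | Corollary 1 |
| Any uncorrected average | $p>p_*$ | given by (1) | ✓ | Theorem 1 |

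*Table 1. Stability of linear $Q$-learning, where $p$ is the probability of the greedy action. "Sharp" means that divergence occurs under the reverse strict inequality.*

The main tool is **an inequality that bounds the off-policy error by the unpredictability of the value estimates along a trajectory**. The maximum action value can exceed the average only if the action values differ. In that case, exploration makes the next estimate hard to predict from the previous ones. A spectral factorization shows that the update dissipates this unpredictable part, and it identifies the best constant.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. For a function $f$ on the unit circle, $\int f\doteq\frac1{2\pi}\int_0^{2\pi}f(e^{i\omega})\,d\omega$. For a power series $\psi(z)=\sum_{n\ge0}\psi_nz^n$ and a sequence $(q_j)_{j\ge0}$, we set $(\psi*q)_j\doteq\sum_{n=0}^j\psi_nq_{j-n}$. The letter $C$ denotes deterministic constants that may change between lines. They never depend on the time $t$, the window length $L$, or the initial weight.

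We consider an MDP with a finite state set $\mathcal S$, $m\ge2$ actions, discount $\gamma\in(0,1)$, and rewards $R_{t+1}=r(S_t,A_t)$ with $|r|\le r_{\max}$. Given features $x(s,a)\in\mathbb R^d$, define
$$x_t\doteq x(S_t,A_t),\qquad Q_t(w)\doteq x_t^\top w,\qquad V_t(w)\doteq\max_a x(S_t,a)^\top w,$$
with $x_t\doteq0$ for $t<0$. The online algorithms below start from a deterministic $w_0$ and have the form
$$w_{t+1}=w_t+\alpha_tH_t(w_t).\tag{SA}$$

**Behavior Policy.** Let $A_t^*$ maximize $x(S_t,\cdot)^\top w_t$, with ties broken arbitrarily. The $\epsilon$-greedy policy, for $\epsilon\in(0,1]$, draws a uniform action with probability $\epsilon$ and otherwise plays $A_t^*$. Thus $A_t=A_t^*$ with probability
$$p\doteq1-\epsilon+\epsilon/m.$$
We write $\mathcal F_t$ for the history just before $A_t$ is drawn. It includes $S_t$, $w_t$, and $A_t^*$.

**Uncorrected Returns.** Let $(c_n)_{n\ge1}$ be nonnegative weights that sum to one. Averaging the $n$-step returns with these weights gives
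$$G_t(w)\doteq\sum_{k\ge0}b_kR_{t+k+1}+\sum_{n\ge1}\phi_nV_{t+n}(w),\qquad \phi_n\doteq c_n\gamma^n,\quad b_k\doteq\gamma^k\sum_{n>k}c_n.$$
The $n$-step return has $c_n=1$. Peng's $Q(\lambda)$ has $c_n=(1-\lambda)\lambda^{n-1}$ with $\lambda\in[0,1)$. We set
$$\phi(z)\doteq\sum_{n\ge1}\phi_nz^n,\qquad\beta\doteq\phi(1)\in(0,\gamma].$$
The number $\beta$ is the contraction modulus of the return.

There are two standard implementations. If $c_n=0$ for $n>N$, one can wait until the return is available:
$$H_t(w)=\big(G_{t-N+1}(w)-Q_{t-N+1}(w)\big)x_{t-N+1},\tag{Forward}$$
with $H_t=0$ for $t<N-1$. For arbitrary weights, one can use traces:
$$H_t(w)=\delta_t(w)x_t+\delta_t'(w)\sum_{k\ge1}b_kx_{t-k},\tag{Backward}$$
where $\delta_t\doteq R_{t+1}+\gamma V_{t+1}-Q_t$ and $\delta_t'\doteq R_{t+1}+\gamma V_{t+1}-V_t$. With geometric weights, (Backward) is the algorithm of Peng and Williams (1996).

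**Corrected Traces.** Corrected methods combine only the one-step errors $\delta_t$, so the optimal action values remain a fixed point in the tabular case:
$$H_t(w)=\delta_t(w)\sum_{k=0}^t\gamma^{t-k}\zeta_{k,t}\,x_k.\tag{Corrected}$$
Here $\zeta_{t,t}=1$, and the $\zeta_{k,t}\in[0,\bar\zeta]$ are arbitrary functions of the history up to $A_t$.

Watkins's $Q(\lambda)$ has $\zeta_{k,t}=\prod_{j=k+1}^t\big(\lambda\mathbb 1\{A_j=A_j^*\}\big)$. Tree Backup (Precup et al., 2000) and Retrace reduce to it when the target policy is greedy. The class also contains the choice $\zeta_{k,t}=\lambda^{t-k}$ of Harutyunyan et al. (2016), truncated importance sampling, and bounded trajectory-aware traces (Daley et al., 2023). It does not contain untruncated importance sampling.

## 3 Main Results

**Assumption 3.1.** The state chain under the uniform policy is irreducible, and the features span $\mathbb R^d$.

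The second requirement loses no generality, since the component of $w_t$ orthogonal to all features never changes.

**Assumption LR.** $\alpha_t=\alpha/(t+t_0)^\nu$, with $\alpha,t_0>0$ and $\nu\in(0,1]$. We write $\Lambda_t\doteq\sum_{j<t}\alpha_j$.

To define the threshold, let
$$F_\tau\doteq1-\operatorname{Re}\phi-\tau|\phi|^2,\qquad\bar\tau\doteq(1-\beta)/\beta^2.$$
On the unit circle we have $|\phi|\le\beta$, so $F_\tau>0$ there for $0<\tau<\bar\tau$. Define
$$\sigma_*^2\doteq\sup_{0<\tau<\bar\tau}4\tau\exp\Big(\int\log F_\tau\Big),\qquad p_*\doteq\frac1{1+\sigma_*^2}.\tag{1}$$
These numbers depend only on $\gamma$ and $(c_n)$. We also set
$$\sigma\doteq\sqrt{(1-p)/p},\qquad\kappa\doteq(1-\beta)(1-\sigma/\sigma_*),$$
so that $p>p_*$ if and only if $\kappa>0$.

**Theorem 1 (Threshold for Uncorrected Returns).** *Let Assumption LR hold, and consider (Forward) or (Backward) with $\epsilon$-greedy behavior.*

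*(1) If $p>p_*$, then for every MDP and features satisfying Assumption 3.1, there are $B_1,B_2,B_3>0$ such that for all $w_0$ and $t$,*
$$\mathbb E\|w_t\|^2\le B_1e^{-B_2\Lambda_t}\|w_0\|^2+B_3.$$

*(2) If $p<p_*$, there is an MDP with $m$ actions, zero rewards, and one feature that satisfies Assumption 3.1, such that for every $w_0>0$,*
$$\liminf_{t\to\infty}\Lambda_t^{-1}\log w_t>0\quad\text{almost surely}.\tag{2}$$

We prove Theorem 1 in Section 5.2. The next corollary, proved in Appendix D, evaluates the threshold and compares different returns.

**Corollary 1.**

*(1) For the $n$-step return, $p_*=\gamma^{2n}$.*

*(2) For Peng's $Q(\lambda)$,*
$$\sqrt{p_*}=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}=\frac{\beta}{1+\gamma-\beta}.$$

*(3) For all weights, $\frac{\beta}{2-\beta}<\sqrt{p_*}\le\beta$. Equality holds on the right only for $n$-step returns.*

Among returns with the same contraction modulus, an $n$-step return is therefore the least stable. Peng's return approaches the best possible threshold as $\gamma\to1$ with $\beta$ fixed. Corrected traces behave differently.

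**Theorem 2 (Threshold for Corrected Traces).** *Let Assumption LR hold, and let the behavior be $\epsilon$-greedy.*

*(1) Suppose $p<\gamma^2$, and fix $\bar\zeta\ge1$. There is an MDP with $m$ actions, zero rewards, and one feature that satisfies Assumption 3.1, on which every algorithm of the form (Corrected) satisfies (2) for every $w_0>0$.*

*(2) If $p>\gamma^2$, Watkins's $Q(\lambda)$ satisfies the conclusion of Theorem 1(1) for every $\lambda\in[0,1]$.*

Section 5.3 contains the proof. When the behavior policy is fixed, the threshold $p_*$ gives convergence as well as boundedness.

**Theorem 3 (Off-Policy Convergence).** *Let Assumptions 3.1 and LR hold. Run (Forward) or (Backward) with a fixed behavior policy $\mu$, and suppose $p\doteq\min_{s,a}\mu(a|s)>p_*$. Then there is a $w_*$ such that $\mathbb E\|w_t-w_*\|^2\to0$ for every $w_0$. Moreover,*
$$\|Xw_*-\bar q\|_\mu\le\frac{1+\beta/\sqrt p}{\kappa}\,\min_w\|Xw-\bar q\|_\mu.$$
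*Here $X$ is the feature matrix, $\|\cdot\|_\mu$ is the $L^2$ norm of the stationary state-action distribution, and $\bar q$ is the tabular fixed point of the same return.*

The proof appears in Section 5.4. Since the return is uncorrected, $\bar q$ generally differs from the optimal action values.

Uniformly random behavior is the case $\epsilon=1$, so both Theorem 1(2) and Theorem 3 apply to it. With this behavior, Peng's $Q(\lambda)$ converges for all MDPs and features satisfying Assumption 3.1 if
$$\lambda>\frac{\gamma\sqrt m-1}{\gamma\sqrt m-\gamma^2},$$
and it can diverge under the reverse strict inequality. The right-hand side is below one and does not depend on the number of states.

**Learned Features.** The threshold also applies to a linear output layer on top of any normalized network. Consider episodes of $L$ steps. Before episode $i$, a feature map with $\|x(s,a)\|\le1$ is chosen as an arbitrary function of the past. The agent acts $\epsilon$-greedily with respect to $w_i$ throughout the episode and then sets
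$$w_{i+1}=w_i+\frac\alpha L\sum_{j<L}\big(G_j(w_i)-Q_j(w_i)\big)x_j,$$
where $j$ indexes the steps of that episode and $V_j=R_{j+1}=0$ for $j\ge L$. Let $U_i\doteq\mathbb E\big[\frac1L\sum_{j<L}Q_j(w_i)^2\big]$.

**Theorem 4 (Arbitrary Representation Learning).** *If $p>p_*$ and $0<\alpha\le\kappa p/12$, then for every $K\ge1$,*
$$\frac1K\sum_{i<K}U_i\le\frac{\|w_0\|^2}{\alpha\kappa K}+\frac{3r_{\max}^2}{\kappa^2(1-\gamma)^2}.$$

This is proved in Section 5.5 and does not use Assumption 3.1.

**Stochastic Approximation.** The positive parts of Theorems 1–3 follow from one statement about (SA). Let $H_t$ be $\mathcal F_{t+1}$-measurable. Fix $w_{\rm ref}\in\mathbb R^d$ and write $\theta_t\doteq w_t-w_{\rm ref}$.

**Assumption A1.** There is a constant $C_1$ such that, on every trajectory, each $H_t$ is $C_1$-Lipschitz and $\|H_t(0)\|\le C_1$.

**Assumption A2.** There are constants $\kappa_0>0$ and $D,C_2\ge0$ such that, whenever $L\alpha_t\le1$,
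$$\mathbb E\Big[\sum_{j=t}^{t+L-1}\langle\theta_t,H_j(w_t)\rangle\,\Big|\,\mathcal F_t\Big]\le-\kappa_0L\|\theta_t\|^2+DL+C_2(1+L^2\alpha_t)(1+\|\theta_t\|^2).$$

All three updates in Section 2 satisfy A1, because their coefficients are summable. Neither assumption requires the behavior policy to be continuous in $w$.

**Theorem 5.** *Let Assumptions A1, A2, and LR hold. For every $\varrho\in(0,1]$ there is a $B$, independent of $w_0$, such that for all $t$,*
$$\mathbb E\|\theta_t\|^2\le Be^{-\kappa_0\Lambda_t}(1+\|\theta_0\|^2)+2D/\kappa_0+\varrho.$$

## 4 Related Works

The closest works are Meyn (2024) and Liu et al. (2025). Meyn (2024) shows that nearly greedy behavior makes $\|w\|^2$ a Lyapunov function for one-step linear $Q$-learning, and deduces almost sure boundedness. Liu et al. (2025) obtain $L^2$ rates to a bounded set through a recursion for $\mathbb E\|w_t-w_{\rm ref}\|^2$. We use this Lyapunov function and this type of recursion. Both papers use a smoothed policy and the sufficient condition in Table 1. Mehta and Meyn (2026) show that such stability need not bring convergence.

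For a fixed behavior policy, Melo et al. (2008) and Chen et al. (2022) prove convergence of the one-step algorithm under a condition that compares second moments of features. The condition holds when $\min\mu>\gamma^2$, which is impossible once $\gamma^2\ge1/m$. Theorem 3 covers every $\gamma$ and every fully supported $\mu$ if the return is long enough. Lee and Lim (2026) give an instance-dependent criterion for the one-step algorithm in terms of a joint spectral radius.

On-policy linear TD($\lambda$) converges (Tsitsiklis and Van Roy, 1997), and Schapire and Warmuth (1996) analyze a variant of it on arbitrary sequences. Off policy, Touati et al. (2018) give examples with fixed policies in which Tree Backup and Retrace diverge. Theorem 2 locates the exploration rate at which divergence becomes possible in control. Kozuno et al. (2021) analyze Peng's $Q(\lambda)$ as a dynamic programming scheme. Carvalho et al. (2023) and Lim and Lee (2025) obtain convergence from sufficiently many applications of a Bellman operator, where the required number depends on the instance. Daley et al. (2024) show, under a model of the TD errors, that averaging returns reduces variance at a fixed contraction modulus. Corollary 1(3) gives a corresponding statement for stability.

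Several of our tools are classical. The factorization in Lemma 2 underlies the Szegő–Kolmogorov prediction formula (Grenander and Szegő, 1958). The process in Lemma 6 is a bilinear process of the kind studied by Giraitis and Surgailis (2002). Lyapunov arguments over windows of several steps appear in Wang et al. (2019).

## 5 Proofs of the Main Results

Lemmas that are not proved in this section are proved in Appendices A–C.

### 5.1 Proof of Theorem 5

**Lemma 1.** *Under A1 and LR, if $L\alpha_t\le1$ and $t\le j\le t+L$, then $\|w_j-w_t\|\le CL\alpha_t(1+\|w_t\|)$.*

Fix $L$ with $2C_2+1\le\varrho\kappa_0L$. Below, $o(\alpha_t)$ denotes deterministic sequences that may depend on $L$ but not on $w_0$. Since $\alpha_t-\alpha_{t+L}=o(\alpha_t)$, Lemma 1 and A1 give
$$\|\theta_{t+L}-\theta_t\|^2\le o(\alpha_t)(1+\|\theta_t\|^2),$$
$$\Big\|\theta_{t+L}-\theta_t-\alpha_t\sum_{j=t}^{t+L-1}H_j(w_t)\Big\|\le o(\alpha_t)(1+\|\theta_t\|).$$
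Let $Y_t\doteq\mathbb E\|\theta_t\|^2$ and $y\doteq2D/\kappa_0+\varrho$. Expand $\|\theta_{t+L}\|^2$ and apply A2. There is a $\bar t$ such that for all $t\ge\bar t$,
$$Y_{t+L}\le Y_t+\alpha_t\big[-2\kappa_0LY_t+2DL+(2C_2+1)(1+Y_t)\big]\le Y_t-\kappa_0L\alpha_t(Y_t-y).$$
Increase $\bar t$ so that $\kappa_0L\alpha_{\bar t}\le1$. Since $L\alpha_t\ge\Lambda_{t+L}-\Lambda_t$,
$$(Y_{t+L}-y)^+\le e^{-\kappa_0(\Lambda_{t+L}-\Lambda_t)}(Y_t-y)^+.$$
By A1, $Y_t$ is at most a constant multiple of $1+\|\theta_0\|^2$ for $t<\bar t+L$. Iterating along each residue class modulo $L$ proves the theorem. ∎

### 5.2 Proof of Theorem 1

Both directions use the maximizer in (1).

**Lemma 2.** *The supremum in (1) is attained at some $\tau\in(0,\bar\tau)$. Let $M\doteq\exp\int\log F_\tau$, so that $\sigma_*=2\sqrt{\tau M}$. There are power series $\psi$ and $\chi=1/\psi$, with real, absolutely summable coefficients and $\psi_0=\chi_0=1$, such that*
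$$1-\operatorname{Re}\phi=\tau|\phi|^2+M|\psi|^2\quad\text{on the unit circle},\tag{3}$$
$$\int|\phi\chi|^2=\frac M\tau,\qquad\int(1-\operatorname{Re}\phi)|\chi|^2=2M.\tag{4}$$

**Stability.** If a random variable $q$ takes the value $v$ with probability $p'\ge p$, then
$$(v-\mathbb Eq)^2\le\sigma^2\operatorname{Var}(q).\tag{5}$$
Indeed, $v-\mathbb Eq=\mathbb E\big[(\mathbb 1\{q=v\}/p'-1)(q-\mathbb Eq)\big]$, and the first factor has second moment $(1-p')/p'\le\sigma^2$. The following lemma turns (5) into dissipation.

**Lemma 3.** *Let $\sigma<\sigma_*$, and let $(\mathcal G_j)$ be a filtration. For $0\le j<L$, let $q_j$ be $\mathcal G_{j+1}$-measurable and $v_j$ be $\mathcal G_j$-measurable. Suppose that they are bounded and that*
$$\big(v_j-\mathbb E[q_j|\mathcal G_j]\big)^2\le\sigma^2\operatorname{Var}(q_j|\mathcal G_j).$$
*Then, with $h=\phi*q$,*
$$\mathbb E\Big[\sum_{j<L}(h_jv_j-q_j^2)\,\Big|\,\mathcal G_0\Big]\le-\kappa\,\mathbb E\Big[\sum_{j<L}q_j^2\,\Big|\,\mathcal G_0\Big].$$

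*Proof.* Set $q_j=0$ for $j\ge L$, and let $y=\psi*q$. Multiply (3) by $|\sum_jq_jz^j|^2$ and integrate. Parseval's identity gives
$$W\doteq\sum_{j<L}(q_j^2-h_jq_j)=\sum_{j\ge0}(\tau h_j^2+My_j^2).$$
Since $1-\operatorname{Re}\phi\ge1-\beta$, it also gives $W\ge(1-\beta)\sum_jq_j^2$.

Both $h_j$ and $y_j-q_j$ are $\mathcal G_j$-measurable. Hence $\operatorname{Var}(q_j|\mathcal G_j)\le\mathbb E[y_j^2|\mathcal G_j]$, and
$$\mathbb E[h_j(v_j-q_j)|\mathcal G_j]\le\sigma|h_j|\sqrt{\mathbb E[y_j^2|\mathcal G_j]}\le\frac{\sigma}{2\sqrt{\tau M}}\,\mathbb E[\tau h_j^2+My_j^2|\mathcal G_j].$$
Summing over $j<L$ shows that $\sum_{j<L}h_j(v_j-q_j)$ has conditional mean at most $(\sigma/\sigma_*)\mathbb E[W|\mathcal G_0]$. Subtracting $\mathbb E[W|\mathcal G_0]$ proves the claim. ∎

The next two lemmas connect this inequality to the algorithm.

**Lemma 4.** *For (Forward) and (Backward), the following hold on every trajectory. First,*
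$$\Big\|\sum_{j=t}^{t+L-1}H_j(w)-\sum_{j=t}^{t+L-1}\big(G_j(w)-Q_j(w)\big)x_j\Big\|\le C(1+\|w\|).\tag{6}$$
*Second, let $q_j=x_{t+j}^\top(w-w')$, $v_j=V_{t+j}(w)-V_{t+j}(w')$, and $h=\phi*q$. Then*
$$\Big|\sum_{j=t}^{t+L-1}\langle w-w',H_j(w)-H_j(w')\rangle-\sum_{j<L}(h_jv_j-q_j^2)\Big|\le C\|w-w'\|^2.\tag{7}$$

**Lemma 5.** *Let Assumption 3.1 hold, and let all action probabilities be bounded below by a positive constant. There is a $c>0$ such that for every $\mathcal F_t$-measurable $\theta$,*
$$\mathbb E\Big[\sum_{j=t}^{t+L-1}(x_j^\top\theta)^2\,\Big|\,\mathcal F_t\Big]\ge c\,(L-|\mathcal S|)\|\theta\|^2.$$

We now verify A2 with $w_{\rm ref}=0$. Fix $t$ and $L$ with $L\alpha_t\le1$, and set
$$\mathcal G_j=\mathcal F_{t+j},\qquad q_j=x_{t+j}^\top w_t,\qquad v_j=x(S_{t+j},A^*_{t+j})^\top w_t.$$
Given $\mathcal G_j$, we have $q_j=v_j$ with probability at least $p$. By (5), Lemma 3 applies. The action $A^*_{t+j}$ is greedy for $w_{t+j}$, so Lemma 1 gives
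$$|V_{t+j}(w_t)-v_j|\le C\|w_{t+j}-w_t\|\le CL\alpha_t(1+\|w_t\|).\tag{8}$$
Apply (7) with $w=w_t$ and $w'=0$, and use (8) to replace $V_{t+j}(w_t)$ by $v_j$. Lemmas 3 and 5, together with $\|H_j(0)\|\le C_1$, yield
$$\mathbb E\Big[\sum_{j=t}^{t+L-1}\langle w_t,H_j(w_t)\rangle\,\Big|\,\mathcal F_t\Big]\le-\kappa cL\|w_t\|^2+C_1L\|w_t\|+C(1+L^2\alpha_t)(1+\|w_t\|^2).\tag{9}$$
Since $C_1\|w_t\|\le\frac{\kappa c}2\|w_t\|^2+\frac{C_1^2}{2\kappa c}$, Assumption A2 holds. Theorem 5 proves part (1).

**Divergence.** We first construct a process that violates the conclusion of Lemma 3, and then realize it in an MDP.

**Lemma 6.** *Let $\sigma>\sigma_*$, and let $I_0,I_1,\dots$ be independent Bernoulli($p$) variables. There are a $T\ge1$ and a nonnegative function $f$ on binary words such that*
$$\mathbb E\sum_{j<T}(h_jv_j-q_j^2)>0,$$
*where $q_j=f(I_0\cdots I_j)$, $v_j=f(I_0\cdots I_{j-1}1)$, and $h=\phi*q$.*

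*Proof.* Let $\xi_j\doteq(I_j-p)/\sqrt{p(1-p)}$. It has mean zero and variance one, and it equals $\sigma$ when $I_j=1$. Since $\sigma>2\sqrt{\tau M}$, we can choose $\rho$ with
$$2\tau/\sigma<\rho<\sqrt{\tau/M}.$$
Define recursively
$$\eta_0=1,\qquad q=\chi*\eta,\qquad h=\phi*q,\qquad\eta_j=\rho\,\xi_jh_j\quad(j\ge1).$$
This is well defined because $h_j$ depends only on $\eta_0,\dots,\eta_{j-1}$. Each $q_j$ is a function of $I_0,\dots,I_j$, which defines a real-valued $f$.

The variables $\eta_j$ are orthogonal, and $h=(\phi\chi)*\eta$. Therefore (4) gives
$$\sum_{j<T}\mathbb E\eta_j^2\le1+\rho^2\frac M\tau\sum_{j<T}\mathbb E\eta_j^2\qquad\text{for every }T.$$
As $\rho^2M/\tau<1$, the sum $E\doteq\sum_{j\ge0}\mathbb E\eta_j^2$ is finite. Orthogonality, Parseval's identity, and (4) now give
$$\sum_{j\ge0}\mathbb Eh_j^2=\frac{EM}\tau,\qquad\sum_{j\ge0}\mathbb E[q_j^2-h_jq_j]=2EM.$$
For $j\ge1$ we have $v_j-q_j=\rho(\sigma-\xi_j)h_j$, and $h_0=0$. Hence $\mathbb E[h_j(v_j-q_j)]=\rho\sigma\,\mathbb Eh_j^2$ for all $j$, and
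$$\sum_{j\ge0}\mathbb E[h_jv_j-q_j^2]=EM(\rho\sigma/\tau-2)>0.$$
Some finite partial sum is therefore positive. Finally, replace $f$ by $|f|$. This preserves $q_j^2$ and cannot decrease $h_jv_j$, because $\phi_n\ge0$. ∎

The MDP has one node for each binary word $u$ of length less than $T$. Moving to a word of length $T$ means returning to the empty word, which is also the initial node. There are two kinds of nodes.

- If $f(u1)>f(u0)$, the node is a single state. Action 1 has feature $f(u1)$ and leads to node $u1$. Every other action has feature $f(u0)$ and leads to node $u0$.
- Otherwise, the node consists of two states $(u,1)$ and $(u,0)$, entered with probabilities $p$ and $1-p$. In state $(u,i)$, every action has feature $f(ui)$ and leads to node $ui$.

All rewards are zero, and Assumption 3.1 holds. For $w>0$ we have $H_t(w)=wK_t$, where $K_t\doteq H_t(1)$ is uniformly bounded. Multiplying all features by a positive constant multiplies $K_t$ by its square. We may therefore assume that $\alpha_0|K_t|\le1/2$, and then $w_t>0$ for all $t$.

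It follows that each pass through the tree generates $T$ independent Bernoulli($p$) bits, and the features observed during the pass are the $q_j$ of Lemma 6. Given the current word $u$, the mean of $V_t(1)$ is $f(u1)$ at a node of the first kind. At a node of the second kind it is $pf(u1)+(1-p)f(u0)\ge f(u1)$.

For a pass that starts at time $t$, let $Z\doteq\sum_{j<T}\big(h_jV_{t+j}(1)-q_j^2\big)$. Since $h_j\ge0$ is determined by the current word, Lemma 6 gives $\mathbb EZ>0$. The values $Z_1,Z_2,\dots$ of successive passes are independent and identically distributed. Terms of $G_j(1)x_j$ that involve two different passes are nonnegative, so (6) gives
$$\sum_{t<nT}K_t\ge Z_1+\dots+Z_n-C.$$
The strong law of large numbers and the next lemma prove part (2). ∎

**Lemma 7.** *Let Assumption LR hold. Suppose $w_{t+1}=(1+\alpha_tK_t)w_t$, where $w_0>0$, $\alpha_0|K_t|\le1/2$, and $\liminf_t\frac1t\sum_{j<t}K_j>0$. Then $\liminf_t\Lambda_t^{-1}\log w_t>0$.*

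**Remark 1.** Lemma 3 uses neither the Markov property nor greediness. If $v_j$ is the mean action value under a target policy $\pi$ and the action is drawn from $\mu$, its hypothesis holds whenever $\sum_a\pi(a|s)^2/\mu(a|s)\le1+\sigma^2$ in every state.

### 5.3 Proof of Theorem 2

**Part (1).** Let $g\doteq\gamma/\sqrt p>1$, and take states $0,1,\dots,J$.

- In state 0, all actions have feature 0 and lead to state 1.
- In state $j\ge1$, action 1 has feature $p^{-j/2}$. It leads to $j+1$ if $j<J$ and to 0 if $j=J$.
- In state $j\ge1$, all other actions have feature 0 and lead to state 0.

Rewards are zero. For $w>0$, write $H_t(w)=wK_t$. The trace in (Corrected) lies between $x_t$ and $\bar\zeta p^{-J/2}/(1-\gamma)$. The error $\delta_t(1)$ equals $(g-1)p^{-j/2}$ at the pair $(j,1)$ for $1\le j<J$, and $-p^{-J/2}$ at $(J,1)$. It is nonnegative at all other pairs. Thus
$$K_t\ge\begin{cases}(g-1)p^{-j}&\text{at }(j,1),\ 1\le j<J,\\-\bar\zeta p^{-J}/(1-\gamma)&\text{at }(J,1),\\0&\text{otherwise.}\end{cases}$$
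While the weight is positive, an excursion from state 0 contains the pair $(j,1)$ with probability $p^j$. The sum of these lower bounds over an excursion therefore has mean
$$(J-1)(g-1)-\frac{\bar\zeta}{1-\gamma},$$
which is positive for large $J$. Rescale the features so that $\alpha_0|K_t|\le1/2$. The weight then stays positive, and the excursions are independent and identically distributed, with bounded length. The strong law and Lemma 7 give (2).

**Part (2).** We use the following substitute for Lemma 3.

**Lemma 8.** *Let $p>\gamma^2$ and $\lambda\in[0,1]$. There are $k,k'>0$ with the following property. Let $y,v\in\mathbb R$, let $I$ be Bernoulli($p$), and let $q$ be a bounded random variable that equals $v$ on $\{I=1\}$. Then $y'\doteq q+\gamma\lambda Iy$ satisfies*
$$\mathbb E\big[\gamma yv-y'q+k(y'^2-y^2)\big]\le-k'\,\mathbb Eq^2.$$

Watkins's update is $H_t=\delta_te_t$, with the bounded trace $e_t=x_t+\gamma\lambda\mathbb 1\{A_t=A_t^*\}e_{t-1}$. Fix a window with $L\alpha_t\le1$. Take $q_j$ and $v_j$ as in (8), and let $y_j\doteq e_{t+j}^\top w_t$. Shifting an index and using (8),
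$$\begin{aligned}\sum_{j<L}\langle w_t,H_{t+j}(w_t)-H_{t+j}(0)\rangle&=\sum_{j<L}y_j\big(\gamma V_{t+j+1}(w_t)-q_j\big)\\&\le\sum_{j<L}(\gamma y_{j-1}v_j-y_jq_j)+C(1+L^2\alpha_t)(1+\|w_t\|^2).\end{aligned}$$
Apply Lemma 8 conditionally on each $\mathcal F_{t+j}$. The terms $k(y_j^2-y_{j-1}^2)$ telescope to a quantity of size at most $C\|w_t\|^2$. Lemma 5 then gives (9) with $k'$ in place of $\kappa$, and Theorem 5 applies. ∎

### 5.4 Proof of Theorem 3

For a function $f$ on state-action pairs, define
$$(\mathcal Tf)(s,a)\doteq\mathbb E_\mu\Big[\sum_{k\ge0}b_kR_{k+1}+\sum_{n\ge1}\phi_n\max_{a'}f(S_n,a')\,\Big|\,S_0=s,A_0=a\Big].$$
This is a $\beta$-contraction in the maximum norm, and $\bar q$ is its fixed point. Let $\mathcal Bf\doteq f-\mathcal Tf$.

Given $f$ and $f'$, set $q_j=(f-f')(S_j,A_j)$ and $v_j=\max_af(S_j,a)-\max_af'(S_j,a)$. Then $v_j$ lies between the smallest and largest values of $(f-f')(S_j,\cdot)$. The variable $q_j$ takes each of these two values with conditional probability at least $p$. By (5), the hypothesis of Lemma 3 holds. We also have $v_j^2\le\mathbb E[q_j^2|\mathcal F_j]/p$.

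Apply Lemma 3 to the stationary chain, divide by $L$, and let $L\to\infty$. Together with the bound on $v_j^2$, this gives
$$\langle f-f',\mathcal Bf-\mathcal Bf'\rangle_\mu\ge\kappa\|f-f'\|_\mu^2,\qquad\|\mathcal Bf-\mathcal Bf'\|_\mu\le(1+\beta/\sqrt p)\|f-f'\|_\mu.\tag{10}$$
Let $D_\mu$ be the diagonal matrix of the stationary distribution. By (10), the map $w\mapsto X^\top D_\mu\mathcal B(Xw)$ is Lipschitz and strongly monotone. It therefore has a unique zero $w_*$.

The residual $\mathcal B(Xw_*)$ is orthogonal to the range of $X$, and $\mathcal B\bar q=0$. For every $w$, (10) thus gives
$$\kappa\|Xw_*-\bar q\|_\mu^2\le\langle Xw-\bar q,\mathcal B(Xw_*)\rangle_\mu\le(1+\beta/\sqrt p)\|Xw-\bar q\|_\mu\|Xw_*-\bar q\|_\mu.$$
This proves the approximation bound.

It remains to verify A2 with $w_{\rm ref}=w_*$ and $D=0$. By (7) and Lemmas 3 and 5,
$$\mathbb E\Big[\sum_{j=t}^{t+L-1}\langle\theta_t,H_j(w_t)-H_j(w_*)\rangle\,\Big|\,\mathcal F_t\Big]\le-\kappa cL\|\theta_t\|^2+C\|\theta_t\|^2.$$
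Given $\mathcal F_j$ and $A_j$, the vector $(G_j(w_*)-Q_j(w_*))x_j$ has mean $u(S_j,A_j)$, where $u(s,a)\doteq-\mathcal B(Xw_*)(s,a)\,x(s,a)$. The stationary mean of $u$ is zero. Since the state-action chain is finite and irreducible, $u=\hat u-P_\mu\hat u$ for some $\hat u$, where $P_\mu$ is its transition matrix. The conditional means telescope, and (6) gives
$$\Big\|\mathbb E\Big[\sum_{j=t}^{t+L-1}H_j(w_*)\,\Big|\,\mathcal F_t\Big]\Big\|\le C.$$
Hence A2 holds with $D=0$. Theorem 5 gives $\limsup_t\mathbb E\|\theta_t\|^2\le\varrho$ for every $\varrho\in(0,1]$. ∎

### 5.5 Proof of Theorem 4

Write the update as $w_{i+1}=w_i+\alpha\Delta_i$. Within episode $i$, let $q_j=Q_j(w_i)$ and $v_j=V_j(w_i)$. The reward part of each $G_j$ has absolute value at most $\bar r\doteq r_{\max}/(1-\gamma)$. By (5) and Lemma 3,
$$\mathbb E\langle w_i,\Delta_i\rangle\le-\kappa U_i+\bar r\sqrt{U_i}.$$
We also have $\mathbb Ev_j^2\le\mathbb Eq_j^2/p$ and $\sum_j(\sum_n\phi_nv_{j+n})^2\le\sum_jv_j^2$. Therefore
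$$\mathbb E\|\Delta_i\|^2\le\mathbb E\frac1L\sum_{j<L}\big(G_j(w_i)-q_j\big)^2\le3\bar r^2+6U_i/p.$$
Using $\alpha\le\kappa p/12$ and $2\bar r\sqrt{U_i}\le\kappa U_i/2+2\bar r^2/\kappa$, we obtain
$$\mathbb E\|w_{i+1}\|^2\le\mathbb E\|w_i\|^2+\alpha\big(-\kappa U_i+3\bar r^2/\kappa\big).$$
Summing over $i<K$ proves the theorem. ∎

## 6 Conclusion

Every average of uncorrected returns has a sharp exploration threshold for the stability of linear $Q$-learning, given by (1). Sufficiently long uncorrected returns tolerate any exploration rate, and averaging strictly improves the threshold at a fixed contraction modulus. Bounded corrected traces give no improvement in the worst case. We have not treated the boundary case $p=p_*$, and our guarantee under $\epsilon$-greedy behavior is boundedness rather than convergence. It would be useful to know how the threshold changes when returns are drawn from a replay buffer.

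## A Proofs in Section 5.1

### A.1 Proof of Lemma 1

Assumption A1 gives $1+\|w_{i+1}\|\le(1+C_1\alpha_i)(1+\|w_i\|)$. Since $L\alpha_t\le1$, it follows that $1+\|w_i\|\le e^{C_1}(1+\|w_t\|)$ for $t\le i\le t+L$. Each step in the window thus has length at most $C_1e^{C_1}\alpha_t(1+\|w_t\|)$. ∎

## B Proofs in Section 5.2

### B.1 Proof of Lemma 2

The function $\tau\mapsto\log\tau+\int\log F_\tau$ is concave on $(0,\bar\tau)$, with derivative $1/\tau-\int|\phi|^2/F_\tau$. The derivative tends to $+\infty$ as $\tau\downarrow0$.

The function $F_{\bar\tau}$ is smooth and nonnegative. It vanishes at $z=1$, where $|\phi|=\beta>0$, so $\int|\phi|^2/F_{\bar\tau}=\infty$. By monotone convergence, the derivative tends to $-\infty$ as $\tau\uparrow\bar\tau$. There is therefore an interior maximizer, and it satisfies
$$\int|\phi|^2/F_\tau=1/\tau.\tag{11}$$

The function $\log F_\tau$ is smooth and even in $\omega$. Its Fourier coefficients $f_n=f_{-n}$ are real and absolutely summable, and $e^{f_0}=M$. Put $\psi\doteq\exp(\sum_{n\ge1}f_nz^n)$ and $\chi\doteq\exp(-\sum_{n\ge1}f_nz^n)$. Absolutely summable power series form a Banach algebra, so these series have the stated properties. We have $F_\tau=M|\psi|^2$, which is (3).

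Since $|\chi|^2=M/F_\tau$, equation (11) gives the first identity in (4). Multiplying (3) by $|\chi|^2$ and integrating gives the second. ∎

### B.2 Proof of Lemma 4

Let $\mathcal E(w)$ be the difference of the two sums in (6). We show that $\|\mathcal E(0)\|\le C$ and that $\mathcal E$ is $C$-Lipschitz, which implies (6).

For (Forward), the two sums differ by a shift of $N-1$ indices. So $\mathcal E$ consists of at most $2(N-1)$ terms, each uniformly Lipschitz and bounded at zero.

For (Backward), the identities $b_0=1$ and $\gamma b_{n-1}-b_n=\phi_n$ give
$$G_j-Q_j=\delta_j+\sum_{k\ge1}b_k\delta'_{j+k}.$$
The terms $\delta_jx_j$ cancel in $\mathcal E$. A term $b_k\delta'_{i+k}x_i$ survives only if exactly one of $i$ and $i+k$ lies in the window. For each $k$ there are at most $2k$ such terms, and $\sum_kkb_k<\infty$. This proves the claim about $\mathcal E$.

Up to an error of $C\|w-w'\|^2$, the first sum in (7) therefore equals
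$$\sum_{j<L}q_j\Big(\sum_{n\ge1}\phi_nv_{j+n}-q_j\Big).$$
Deleting the terms with $j+n\ge L$ leaves $\sum_{j<L}(h_jv_j-q_j^2)$. At most $n$ terms are deleted for each $n$, and $\sum_nn\phi_n<\infty$. This proves (7). ∎

### B.3 Proof of Lemma 5

From any state, any other state can be reached along a path of at most $|\mathcal S|-1$ transitions with positive probability. The action probabilities are bounded below. Hence there is a $c'>0$ such that, after any history, each pair $(s,a)$ occurs within the next $|\mathcal S|$ steps with probability at least $c'$.

Each block of $|\mathcal S|$ steps therefore contributes at least $c'\sum_{s,a}(x(s,a)^\top\theta)^2$ in conditional expectation. This is at least a positive constant times $\|\theta\|^2$, because the features span $\mathbb R^d$. The window contains $\lfloor L/|\mathcal S|\rfloor$ disjoint blocks. ∎

### B.4 Proof of Lemma 7

Choose $c>0$ smaller than $\liminf_t\frac1t\sum_{j<t}K_j$. The partial sums $P_t\doteq\sum_{j<t}(K_j-c)$ are bounded below by some $-P\le0$. Summation by parts gives
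$$\sum_{j<t}\alpha_j(K_j-c)=\alpha_{t-1}P_t+\sum_{j=1}^{t-1}(\alpha_{j-1}-\alpha_j)P_j\ge-\alpha_0P.$$
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log w_t\ge\log w_0+c\Lambda_t-\alpha_0P-\frac1{4\alpha_0^2}\sum_{j<t}\alpha_j^2.$$
The last sum is $o(\Lambda_t)$, because $\alpha_t\to0$ and $\Lambda_t\to\infty$. ∎

## C Proofs in Section 5.3

### C.1 Proof of Lemma 8

Let $g\doteq\gamma/\sqrt p<1$ and $\rho\doteq\sqrt p\,\gamma\lambda$, so that $\rho^2\le g$. Take $k\doteq(1-\rho)/2$ and write $\hat v\doteq\sqrt p\,v$. On $\{I=1\}$ we have $y'=v+\gamma\lambda y$, and on $\{I=0\}$ we have $y'=q$. The expectation in the lemma therefore equals
$$(g-\rho^2)\,y\hat v-\frac{(1-\rho)(1-\rho^2)}2\,y^2-\frac{1+\rho}2\,\mathbb Eq^2.$$
The maximum of the first two terms over $y$ is $\frac{1+\rho}2\vartheta^2\hat v^2$, where $\vartheta\doteq(g-\rho^2)/(1-\rho^2)\in[0,1)$. Since $\hat v^2\le\mathbb Eq^2$, the claim holds with $k'\doteq\frac{1+\rho}2(1-\vartheta^2)$. ∎

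## D Proof of Corollary 1

**Part (2).** Let $\ell\doteq\gamma\lambda$, so that $\phi(z)=(\gamma-\ell)z/(1-\ell z)$. For $z=e^{i\omega}$,
$$|1-\ell z|^2F_\tau(z)=1+\gamma\ell-\tau(\gamma-\ell)^2-(\gamma+\ell)\cos\omega.$$
The right-hand side is positive for all $\omega$ exactly when it equals $M\big|1-\frac{\gamma+\ell}{2M}z\big|^2$ for some $M>(\gamma+\ell)/2$. Since $\int\log|1-bz|^2=0$ for $|b|<1$, we then have $\exp\int\log F_\tau=M$. Comparing constant terms gives
$$4\tau M(\gamma-\ell)^2=4M(1+\gamma\ell)-4M^2-(\gamma+\ell)^2.$$
The right-hand side is largest at $M=(1+\gamma\ell)/2$, which exceeds $(\gamma+\ell)/2$. Its value there is $(1-\gamma^2)(1-\ell^2)>0$, so the corresponding $\tau$ lies in $(0,\bar\tau)$. Hence
$$1+\sigma_*^2=1+\frac{(1-\gamma^2)(1-\ell^2)}{(\gamma-\ell)^2}=\frac{(1-\gamma\ell)^2}{(\gamma-\ell)^2}.$$
This is the first formula. The second follows from $\beta=(\gamma-\ell)/(1-\ell)$.

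**Part (1).** For $\phi(z)=\beta z^n$, the change of variable $\omega\mapsto n\omega$ shows that $\int\log F_\tau$ does not depend on $n$. The computation above, with $\ell=0$ and $\beta$ in place of $\gamma$, gives $p_*=\beta^2$. For the $n$-step return, $\beta=\gamma^n$.

**Part (3).** By Jensen's inequality, $\exp\int\log F_\tau\le\int F_\tau<1$. At the maximizer of Lemma 2, this gives $\sigma_*^2<4\bar\tau=4(1-\beta)/\beta^2$, which is the lower bound on $p_*$.

For the upper bound, let $F_\tau^{(n)}\doteq1-\beta\cos n\omega-\tau\beta^2$ be the function associated with $\beta z^n$. It is positive for $\tau<\bar\tau$. Since $|\phi|\le\beta$,
$$F_\tau\ge\sum_n\frac{\phi_n}\beta F_\tau^{(n)}.$$
Concavity of the logarithm and the proof of part (1) give $\int\log F_\tau\ge\int\log F_\tau^{(1)}$. Therefore $p_*\le\beta^2$.

If at least two weights are positive, then $\int|\phi|^2=\sum_n\phi_n^2<\beta^2$. The displayed inequality is then strict on a set of positive measure. Evaluating at the maximizer for $\beta z$ gives $p_*<\beta^2$. ∎
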